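\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{claim}[lemma]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\LDim}{\mathrm{LDim}}
\newcommand{\Sample}{\mathrm{CappedSample}}

\title{Private Online Learning of Littlestone Classes, Simplified}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Lyu's theorem \cite{Lyu} that a class of Littlestone dimension $d$ has an $(\eps,\delta)$-differentially private online learner making $\widetilde O(d^{9.5}\log(T)\log(1/\delta)/\eps)$ mistakes, with high probability, on any fixed realizable sequence of length $T$. The proof also lowers $d^{9.5}$ to $d^6$.

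The combinatorial part uses one definition. The \emph{derivative} of a class consists of the functions that agree with at least two members of the class on every small set of points. Taking the derivative lowers the Littlestone dimension, and a class with empty derivative is small. Our learner runs a private halving algorithm on the iterated derivatives, from the last to the first, on a fixed schedule. The only results we import are Hoeffding's inequality, basic composition, and the privacy of AboveThreshold.
\end{abstract}

\section{Introduction}

This paper concerns online learning \cite{Lit} under differential privacy \cite{DMNS}. At each step $t=1,\dots,T$, a learner publishes a hypothesis $h_t:\calX\to\{0,1\}$ and then receives an example $(x_t,y_t)$. It makes a mistake if $h_t(x_t)\ne y_t$. The whole sequence $(h_1,\dots,h_T)$ must be differentially private, and there should be few mistakes whenever the examples are \emph{realizable}, that is, all labeled by one member of a known class $\calH$.

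Without privacy, the optimal deterministic mistake bound is the Littlestone dimension $d$ of $\calH$ \cite{Lit}. Finiteness of $d$ also characterizes approximately private PAC learning \cite{ABLMM}, and Ghazi, Golowich, Kumar and Manurangsi \cite{GGKM} obtained a sample complexity polynomial in $d$ through their notion of irreducibility. Golowich and Livni \cite{GL} gave the first private online learner for all Littlestone classes, with a mistake bound doubly exponential in $d$. Lyu \cite{Lyu} made the bound polynomial by refining irreducibility into a theory of decomposition trees and combining it with a private halving algorithm. Some growth with $T$ is unavoidable; see \cite{CLNSS,San}.

\paragraph*{The batch setting versus the online setting.} Private PAC learning has since become much better understood. Moran and Yan \cite{MY} reached sample complexity $O(d\log d)$ using a rank that comes from model theory, and characterizations of the sample complexity followed \cite{DS,YDL}. These results do not directly bound mistakes on a worst-case sequence, where one must also control how often the hypothesis is replaced. We know of no earlier proof of the online theorem other than Lyu's.

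\subsection{Our Contributions}

\paragraph*{A short proof of the polynomial mistake bound.} We prove the following.

\begin{theorem}\label{thm:main}
Let $\calH\subseteq\{0,1\}^{\calX}$ have Littlestone dimension $d$, and let $T\ge2$, $\eps\in(0,1]$ and $\delta\in(0,\frac12]$. There is an online learner that is $(\eps,\delta)$-DP with respect to changing one example of an arbitrary input sequence, realizable or not, and that on every fixed realizable sequence of length $T$ makes at most
\[
\widetilde O\left(\frac{d^5\,(d+\log(1/\delta))\log T}{\eps}\right)
\le \widetilde O\left(\frac{d^6\log(T)\log(1/\delta)}{\eps}\right)
\]
mistakes with probability at least $1-T^{-10}$.
\end{theorem}

Here $\widetilde O(M)$ stands for $O(M\log^c(2+M))$ with $c$ an absolute constant. Theorem~\ref{thm:main} implies the main theorem of \cite{Lyu}, which has $d^{9.5}$ in place of $d^6$.\footnote{Some restriction on $\eps$ and $\delta$ is implicit in \cite{Lyu}, since the bound stated there tends to zero as $\eps\to\infty$ or $\delta\to1$. Section~\ref{sec:online} proves an explicit bound, \eqref{eq:final}, for all $\eps>0$ and $\delta\in(0,1)$.} As there, $\calX$ and $\calH$ may be infinite, the learner is improper, and no claim is made about running time.

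\paragraph*{Discussion.} We have chosen brevity over a smaller exponent. Like Lyu's theorem, ours concerns an oblivious adversary. For adaptive adversaries a bound of $O_d(\log T)$ is known \cite{LWY}, and our argument does not make its dependence on $d$ polynomial.

\paragraph*{Technical contributions.} We remove three parts of the earlier proof.
\begin{itemize}
\item Irreducibility, decomposition trees, the decomposition dimension and essential hypotheses are replaced by one definition and three one-paragraph lemmas (Section~\ref{sec:derivative}).
\item The data are never split among ``teachers''. A hypothesis is scored by its number of errors so far, so we need no interleaving classes, uniform convergence or Sauer's lemma.
\item No private test decides when a stage ends. The learner is a fixed sequence of private mechanisms, so basic composition replaces advanced and concurrent composition.
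\end{itemize}

\section{Technique Overview}

\paragraph*{An example.} Let $\calH$ be the class of point functions on an infinite domain. At the start, infinitely many hypotheses fit the data, which is too many for private sampling. A learner can instead publish the all-zero function until it has erred on $\theta$ examples. From then on, a point function with fewer than $\theta$ errors must be supported on one of these examples, so at most $\theta$ candidates remain.

\paragraph*{A tower of classes.} Every Littlestone class behaves in this way, with more levels. We construct classes $\calH=\calH_0,\calH_1,\dots,\calH_{d+1}=\emptyset$ that do not depend on the data. Once every member of $\calH_{j+1}$ has made $\theta$ errors, at most $N$ members of $\calH_j$ have made fewer than $\theta$, where $\log N$ is roughly $d$. The learner therefore exhausts $\calH_d$, then $\calH_{d-1}$, and so on, always facing at most $N$ candidates. It never exhausts $\calH_0$, which contains the target.

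\paragraph*{Private halving.} Within a level we follow Lyu \cite{Lyu}. We draw $O(\log T)$ candidates from a sparse exponential mechanism and publish their majority vote until AboveThreshold reports many mistakes. These mistakes eliminate a constant fraction of the total weight. We cap every weight at $1$, so the total starts at no more than $N$ and is below $1$ after $O(\log N)$ rounds. This number is known in advance, and the learner moves to the next level after that many rounds.

\paragraph*{Comparing with earlier work.} We take from \cite{Lyu} the halving step, its reverse-Markov analysis, and the plan of $d+1$ stages with shrinking error thresholds, which goes back to \cite{GGKM}. Alternating the exponential mechanism with AboveThreshold appears earlier in \cite{AFKT}, for finitely many experts.

The closest relative of Section~\ref{sec:derivative} is the work of Moran and Yan \cite{MY}. They already use a data-independent tower whose $j$-th class has dimension at most $d-j$, and in which a large family at one level produces a function at the next. They define the tower through dimensions of version spaces, and they count candidates using witness sets and majorities of ``good'' families. Our tower iterates a finitary analogue of the Cantor--Bendixson derivative, which makes those tools unnecessary. The covering induction in Lemma~\ref{lem:small} is also a known argument: versions appear in \cite[Section 4.1]{Lyu} and in the proof of \cite[Theorem 3]{SST}. Our contribution is the short route to Lemma~\ref{lem:key}, which applies directly to error counts, and the fixed-schedule learner that it allows.

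\section{Preliminaries}

A \emph{data set} $S$ is a finite sequence of examples $(x,y)\in\calX\times\{0,1\}$. The \emph{loss} $L_S(f)$ of a function $f:\calX\to\{0,1\}$ is the number of entries of $S$ with $f(x)\ne y$. For a class $\calF\subseteq\{0,1\}^\calX$, we write
\[
\calF[S,\theta]=\{f\in\calF: L_S(f)<\theta\}.
\]

\subsection{A Concentration Inequality}

\begin{proposition}[Hoeffding \cite{Hoe}]\label{prop:hoeffding}
If each of $R$ independent events has probability at most $2/5$, then the probability that at least $R/2$ of them occur is at most $e^{-R/50}$.
\end{proposition}

\subsection{Differential Privacy}

Two data sets of equal length are \emph{neighbors} if they differ in at most one entry. A mechanism $M$ is $(\eps,\delta)$-DP if $\Pr[M(S)\in A]\le e^\eps\Pr[M(S')\in A]+\delta$ for all neighbors $S,S'$ and all sets $A$ of outputs. Every output distribution in this paper has finite support.

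\begin{proposition}[Basic composition; {\cite[Proposition 2.1, Theorem 3.16, Appendix B]{DR}}]\label{prop:composition}
Suppose that $k$ mechanisms are run in turn on one data set, and that the $i$-th is $(\eps_i,\delta_i)$-DP for every fixed value of the earlier outputs. Then any function of the $k$ outputs is $(\sum_i\eps_i,\sum_i\delta_i)$-DP.
\end{proposition}

\subsection{Private Sparse Sampling}

Algorithm~\ref{alg:sample} is a variant of the exponential mechanism \cite{MT} in the sparse form of \cite{GKM}, which has a dummy output $\perp$. We cap the weights at $1$. We also lower the loss threshold whenever more than $N$ candidates would pass it, a device in the spirit of \cite{DuR}. This makes the algorithm private for every class and every input.

\begin{algorithm}[ht]
\caption{$\Sample(\calF,\theta,S)$, with $\eta>0$ and positive integers $\theta,N,W$}\label{alg:sample}
\begin{algorithmic}[1]
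\State Let $\tau$ be the largest integer in $[0,\theta]$ with $|\calF[S,\tau]|\le N$. \Comment{$\tau=0$ always qualifies}
\State Set $w(f)=\min\{1,e^{\eta(\tau-L_S(f)-W)}\}$ for $f\in\calF[S,\tau]$, and $w(f)=0$ for all other $f$.
\State Set $w(\perp)=1/4$.
\State \Return an element of $\calF\cup\{\perp\}$ drawn with probability proportional to $w$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:sample}
For fixed $\calF$ and $\theta$, Algorithm~\ref{alg:sample} is $(4\eta,\,8Ne^{-\eta(W-4)})$-DP.
\end{lemma}

\begin{proof}
Let $S,S'$ be neighbors, and use primes for quantities computed from $S'$. Losses differ by at most $1$, so $\calF[S',\tau-1]\subseteq\calF[S,\tau]$ and hence $\tau'\ge\tau-1$. By symmetry $|\tau-\tau'|\le1$, so each margin $\tau-L_S(f)$ changes by at most $2$.

Thus $w(f)\le e^{2\eta}w'(f)$ whenever $w'(f)>0$. If instead $w(f)>0=w'(f)$, then $\tau-L_S(f)\le2$ and $w(f)\le e^{2\eta}e^{-\eta W}$; there are at most $N$ such $f$. With $\gamma=Ne^{-\eta W}$, every set $A$ of outputs therefore satisfies
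\[
w(A)\le e^{2\eta}(w'(A)+\gamma),
\]
and likewise with $w$ and $w'$ exchanged. Let $Y,Y'\ge1/4$ be the total weights, including $\perp$. Then $Y'\le e^{2\eta}(Y+\gamma)\le e^{2\eta}(1+4\gamma)Y$, and so
\[
\frac{w(A)}{Y}\le e^{4\eta}(1+4\gamma)\frac{w'(A)}{Y'}+4e^{2\eta}\gamma
\le e^{4\eta}\,\frac{w'(A)}{Y'}+8e^{4\eta}\gamma. \qedhere
\]
\end{proof}

\subsection{The AboveThreshold Algorithm}

AboveThreshold has a privacy parameter $\eps_0$ and a threshold $\Theta$. It draws $\rho\sim\mathrm{Lap}(2/\eps_0)$ once. For each query $q_1,q_2,\dots$ in turn, it draws a fresh $\nu_i\sim\mathrm{Lap}(4/\eps_0)$, and it reports ``Above'' and stops if $q_i(S)+\nu_i\ge\Theta+\rho$. Recall that $\Pr[|\mathrm{Lap}(b)|>z]=e^{-z/b}$.

\begin{proposition}[{\cite[Theorem 3.23]{DR}}]\label{prop:at}
If each query changes by at most $1$ between neighbors, then the stopping time of AboveThreshold (possibly ``never'') is $(\eps_0,0)$-DP.
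\end{proposition}

\section{Derivatives of a Littlestone Class}\label{sec:derivative}

\paragraph*{Notation.} Consider a complete binary tree in which each internal node carries a point of $\calX$ and has outgoing edges labeled $0$ and $1$. Each root-to-leaf path is then a sequence of examples. A class $\calF$ \emph{shatters} the tree if every such path is consistent with a member of $\calF$. The Littlestone dimension $\LDim(\calF)$ is the largest depth of a shattered tree. The empty class has dimension $-1$, and the classes of dimension $0$ are those with exactly one member. Throughout this section, $m$ is a fixed positive integer.

\subsection{The Derivative}

\begin{definition}
The \emph{derivative} $\partial\calF$ of a class $\calF$ is the set of all $g:\calX\to\{0,1\}$ such that, for every set $P\subseteq\calX$ of at most $m$ points, at least two distinct members of $\calF$ agree with $g$ on $P$.
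\end{definition}

The function $g$ need not belong to $\calF$. Clearly $\partial\emptyset=\emptyset$, and $\calG\subseteq\calF$ implies $\partial\calG\subseteq\partial\calF$.

\begin{lemma}\label{lem:drop}
If $0\le\LDim(\calF)\le m$, then $\LDim(\partial\calF)<\LDim(\calF)$.
\end{lemma}

\begin{proof}
Let $k=\LDim(\calF)$, and suppose that $\partial\calF$ shatters a tree of depth $k$. Each root-to-leaf path contains at most $m$ points and is consistent with a member of $\partial\calF$, so it is consistent with two distinct members of $\calF$. Split its leaf at a point where these two differ. The result is a tree of depth $k+1$ shattered by $\calF$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:small}
If $\partial\calF=\emptyset$ and $\LDim(\calF)\le k$, where $k\ge0$, then $|\calF|\le(m+1)^k$.
\end{lemma}

\begin{proof}
We use induction on $k$; the case $k=0$ is immediate. Let $k\ge1$. For each $x\in\calX$, choose a label $g(x)$ such that $\calF_x=\{f\in\calF:f(x)\ne g(x)\}$ has dimension at most $k-1$. This is possible, since otherwise $\calF$ would shatter a tree of depth $k+1$ with $x$ at the root. As $g\notin\partial\calF$, there is a set $P$ of at most $m$ points on which at most one member of $\calF$ agrees with $g$. All other members lie in $\bigcup_{x\in P}\calF_x$. Each $\calF_x\subseteq\calF$ has empty derivative, so $|\calF|\le1+m(m+1)^{k-1}\le(m+1)^k$.
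\end{proof}

\subsection{The Key Lemma}

Let $\LDim(\calH)=d\le m$, and define
\[
\calH_0=\calH,\qquad \calH_{j+1}=\partial\calH_j\quad(0\le j\le d).
\]
By Lemma~\ref{lem:drop}, $\LDim(\calH_j)\le d-j$. In particular, $\calH_{d+1}=\emptyset$.

\begin{lemma}\label{lem:key}
Let $S$ be any data set, and let $0\le j\le d$ and $1\le\theta\le m$ be integers. If $\calH_{j+1}[S,\theta]=\emptyset$, then $|\calH_j[S,\theta]|\le(m+1)^d$.
\end{lemma}

\begin{proof}
Put $\calG=\calH_j[S,\theta]$. By Lemma~\ref{lem:small}, it suffices to show that $\partial\calG=\emptyset$. Suppose that $g\in\partial\calG$. Then $g\in\calH_{j+1}$, so we can choose $\theta$ entries of $S$ on which $g$ errs. Since $\theta\le m$, some $f\in\calG$ agrees with $g$ on the points of these entries. Hence $L_S(f)\ge\theta$, contradicting $f\in\calG$.
\end{proof}

\section{Private Online Learning in the Realizable Case}\label{sec:online}

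We now prove Theorem~\ref{thm:main}. If $d=0$, the learner publishes the only member of $\calH$. So let $d\ge1$, $T\ge2$, $\eps>0$ and $\delta\in(0,1)$.

\paragraph*{Algorithm overview.} Algorithm~\ref{alg:online} has one \emph{stage} for each of $\calH_d,\dots,\calH_0$. A stage consists of $Q$ \emph{rounds}, for $K$ rounds in all, and each round publishes a single majority vote of $R$ draws. The loss threshold drops by $W$ from one stage to the next. As functions of a positive integer $m$, the parameters are
\begin{gather*}
N=(m+1)^d,\qquad Q=\lceil8\ln N\rceil,\qquad K=(d+1)Q,\qquad R=\lceil650\ln T\rceil,\\
\eta=\frac{\eps}{8KR},\qquad W=4+\left\lceil\frac1\eta\ln\frac{8NKR}{\delta}\right\rceil.
\end{gather*}
We take $m$ to be the least positive integer with $(d+1)W\le m$. To see that it exists, note that $K=O(d^2\ln(m+1))$ and $\ln(8NK)=O(d\ln(m+1))$. Hence $(d+1)W\le B\ln^2(m+1)$, where
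\[
B=C\left(d+\frac{d^3\,(d+\ln(R/\delta))\ln T}{\eps}\right)
\]
and $C\ge2$ is an absolute constant. So $m$ exists and $m=O(B\ln^2B)$. Also $m\ge d$ and $m\ge W\ge1/\eta$. The classes $\calH_j$ are defined with this $m$.

\begin{algorithm}[ht]
\caption{Private online learner (stops as soon as $T$ steps have been played)}\label{alg:online}
\begin{algorithmic}[1]
\For{$j=d,d-1,\dots,0$} \Comment{stage $j$}
  \For{$r=1,\dots,Q$} \Comment{one round}
    \State Let $S$ consist of all examples received so far.
    \State Draw $f_1,\dots,f_R$ independently from $\Sample(\calH_j,(j+1)W,S)$.
    \State Let $\hat h$ be their pointwise majority, reading $\perp$ as the zero function and ties as $0$.
    \State Start a fresh AboveThreshold with $\eps_0=\eps/(2K)$ and $\Theta=10m$.
    \Repeat
      \State Publish $\hat h$ and receive the next example.
      \State Query AboveThreshold with the number of mistakes made in this round.
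    \Until{it reports ``Above''}
  \EndFor
\EndFor
\State Publish the zero function at all remaining steps.\label{line:last}
\end{algorithmic}
\end{algorithm}

\subsection{Privacy Analysis}

\begin{lemma}\label{lem:privacy}
Algorithm~\ref{alg:online} is $(\eps,\delta)$-DP on arbitrary input sequences.
\end{lemma}

\begin{proof}
Regard each round as releasing its $R$ draws and then its stopping time; a round that is never reached releases nothing. The published hypotheses are a function of these outputs.

Given the outputs of the earlier rounds, a round starts after a fixed number $s$ of steps, and $S$ is the length-$s$ prefix of the input. By Lemma~\ref{lem:sample} and the choice of $W$, each draw is $(4\eta,\delta/(KR))$-DP. Given the draws as well, $\hat h$ is fixed, so each query $|\{i:s<i\le t,\ \hat h(x_i)\ne y_i\}|$ changes by at most $1$ between neighbors. By Proposition~\ref{prop:at}, the stopping time is $(\eps/(2K),0)$-DP. In Proposition~\ref{prop:composition} the parameters add up to $KR\cdot4\eta+K\cdot\eps/(2K)=\eps$ and $KR\cdot\delta/(KR)=\delta$.
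\end{proof}

\subsection{Utility Analysis}

Fix a realizable sequence $(x_1,y_1),\dots,(x_T,y_T)$. Call a round \emph{completed} if it ends with ``Above'', and a stage completed if all of its $Q$ rounds are. The following claim contains all the probability in the utility analysis.

\begin{claim}\label{claim:good}
With probability at least $1-T^{-10}$, every round satisfies the following.
\begin{enumerate}
\item[(a)] It contains at most $12m$ mistakes, and at least $8m$ if it is completed.
\item[(b)] For every $t\le T$ with $\hat h(x_t)\ne y_t$, a single draw from the round's sampling distribution errs on $(x_t,y_t)$ with probability greater than $2/5$.
\end{enumerate}
\end{claim}

\begin{proof}
Each round takes at least one step, so there are at most $T$ rounds and at most $2T$ Laplace variables. Each variable has scale at most $8K/\eps=1/(\eta R)\le m/R$, so its absolute value exceeds $m$ with probability at most $e^{-R}$. If none does, AboveThreshold does not stop while the count is below $8m$, and it stops at the latest when the count reaches $12m$. This gives (a).

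For (b), condition on the history before a round, which determines its sampling distribution, and fix $t$. If one draw errs on $(x_t,y_t)$ with probability at most $2/5$, then $\hat h$ does so with probability at most $e^{-R/50}\le T^{-13}$, by Proposition~\ref{prop:hoeffding}. The total failure probability is at most $2Te^{-R}+T^2\cdot T^{-13}\le T^{-10}$.
\end{proof}

\subsubsection{Proof of the Mistake Bound}

\begin{lemma}\label{lem:stage}
Assume the event of Claim~\ref{claim:good}. If stage $j$ is completed, then by its end every $f\in\calH_j$ has erred on more than $jW$ of the examples received.
\end{lemma}

\begin{proof}
We use downward induction on $j$. Let $\theta=(j+1)W\le m$, and let $S$ be the examples received up to any moment of stage $j$. Then $\calH_{j+1}[S,\theta]=\emptyset$: for $j=d$ because $\calH_{d+1}=\emptyset$, and for $j<d$ by the induction hypothesis. Lemma~\ref{lem:key} gives $|\calH_j[S,\theta]|\le N$. So $\tau=\theta$ in Algorithm~\ref{alg:sample} throughout the stage, and the weight of $f\in\calH_j$ is
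\[
w(f)=\begin{cases}\min\{1,e^{\eta(jW-L_S(f))}\}&\text{if }L_S(f)<\theta,\\ 0&\text{otherwise.}\end{cases}
\]
These weights never increase as $S$ grows, and their total $Z=w(\calH_j)$ is at most $N$.

Consider a round that starts with weights $w$ and total $Z\ge1$. By (a), it contains at least $8m$ mistakes; take the first $8m$. For any one of them, let $v$ be the weight of the members of $\calH_j$ that err on it. Since $\perp$ has weight $1/4$, (b) gives $v+\frac14>\frac25(Z+\frac14)$, and so $v>\frac25Z-\frac3{20}\ge Z/4$. Let $D$ be the set of members of $\calH_j$ that err on at least $m$ of the $8m$ examples. Summing over these examples,
\[
8m\cdot\frac Z4\le 8m\cdot w(D)+m\cdot Z,\qquad\text{so}\qquad w(D)\ge\frac Z8.
\]
After the round, each member of $D$ has loss at least $m\ge\theta$ and hence weight $0$. The total weight is then at most $\frac78Z$.

Since $(7/8)^QN<e^{-Q/8}N\le1$, the total weight is below $1$ after the $Q$ rounds of the stage. A member of $\calH_j$ with loss at most $jW$ would have weight $1$, so there is none.
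\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Privacy is Lemma~\ref{lem:privacy}. For the mistake bound, assume the event of Claim~\ref{claim:good}. Some member of $\calH_0=\calH$ never errs, so by Lemma~\ref{lem:stage} stage $0$ is never completed, and Line~\ref{line:last} is never reached. Every step thus belongs to one of at most $K$ rounds, and by (a) the number of mistakes is at most
\begin{equation}\label{eq:final}
12mK=O(d^2B\ln^3B).
\end{equation}
Let $M=d^5(d+\ln(1/\delta))\ln(T)/\eps$. For $\eps\le1$, both $\ln R$ and $\ln B$ are $O(\log(2+M))$, so \eqref{eq:final} is $\widetilde O(M)$. Finally, $d+\ln(1/\delta)=O(d\ln(1/\delta))$ for $\delta\le1/2$.
\end{proof}

\begin{remark}
The utility analysis needs an oblivious adversary only in Claim~\ref{claim:good}(b), where $(x_t,y_t)$ must not depend on the draws of the current round.
\end{remark}

\end{document}
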